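# Limits of Joint Diagonalization in Approximate Message Passing for Distributed Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian approximate message passing (BAMP) can recover $B\ge2$ dependent signals that are measured with a common matrix (MMV) or with independent matrices (DCS). For the Bernoulli–Gauss prior, Hannak et al. showed that a change of basis turns the state evolution (SE) of MMV into that of DCS. We determine how far this equivalence extends, working at the level of SE with i.i.d. signal rows of finite variance. Among priors with a nonsingular covariance and an exponential moment, the MMV SE can be diagonalized for every noise covariance if and only if the prior is elliptical. For all priors, the recovery thresholds at vanishing noise satisfy
$$R_{\rm MMV}/B\le R_{\rm DCS}\le 1-(1-R_{\rm MMV})/B,$$
and the attainable pairs are dense in the part of the unit square defined by these bounds. Choosing the basis does not improve the upper bound: we construct priors with $R_{\rm MMV}$ arbitrarily close to $0$ and $R_{\rm DCS}$ arbitrarily close to $1-1/B$ in every basis. Finally, for fixed $B$ and small nonzero probability $\epsilon$, we construct jointly sparse Gaussian mixtures whose MMV threshold is arbitrarily close to $\epsilon$ and whose DCS threshold is of order $\epsilon\log(1/\epsilon)$ in every basis.

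## I. Introduction

Many acquisition systems record several dependent sparse signals at once, such as the color channels of an image or the outputs of an antenna array. In compressed sensing, one can then apply one matrix to all $B$ channels, which is the multiple measurement vector (MMV) problem. Alternatively, one can draw a new matrix for each channel, which is distributed compressed sensing (DCS). Bayesian approximate message passing (BAMP) applies to both designs, and its error is described by a recursion called state evolution (SE). The state is a full covariance matrix for MMV and a diagonal one for DCS.

Hannak, Perelli, Goertz, Matz, and Davies [1] removed this difference for the Bernoulli–Gauss (BG) prior. They showed that once signal and noise are jointly decorrelated, the MMV state stays diagonal. Each such MMV problem therefore has a DCS counterpart with the same SE. In this work, we ask how much of this survives for other priors, both as an exact identity and as a relation between recovery thresholds.

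### A. Related Work

AMP and its SE originate in [2], with rigorous analyses in [3], [4]. Versions for several dependent signals appear in [5]–[8]. Common and independent matrices were compared through SE in [7] and experimentally in [8].

Zhu, Baron, and Krzakala [9] found by the replica method that the two designs have the same minimum mean squared error (MMSE) for the isotropic BG prior. They suggested that independent matrices might have the lower MMSE when the channels are not i.i.d. [9, Remark 1]. Our examples show that no such ordering holds for BAMP; they make no claim about the MMSE of the full problem. The closest work is [1], which treats BG priors with arbitrary covariances and remarks that its argument does not carry over to general distributions. We are not aware of an earlier characterization of the priors to which it does carry over, or of sharp bounds between the two thresholds.

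We borrow several tools. The scalar threshold formula is standard [10]. Geometrically decaying amplitudes are known to help iterative decoding in sparse superposition codes [11], [12]. We also use the pinching inequality [13], properties of the MMSE whose scalar forms are due to Wu and Verdú [14], [15], the gradient of mutual information [16], [17], and Ledoux's formula for the derivatives of the MMSE [18], [19].

### B. Contributions

We show that exact diagonalization extends to elliptical priors and no further, assuming a nonsingular covariance and an exponential moment (Theorem 1). We then find the closure of the set of all pairs of MMV and DCS thresholds (Theorem 2). Its upper edge can be approached by one prior in all bases simultaneously (Theorem 3). Thus a common matrix can beat independent matrices by an unbounded factor, even if the DCS basis is optimized for the prior. For jointly sparse Gaussian mixtures and fixed $B$, the largest such factor is of order $\log(1/\epsilon)$ (Theorem 4).

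All statements concern the SE recursions. The lower bounds also hold for SE with any other sequence of row-wise denoisers. They are not lower bounds for arbitrary decoders.

### C. Outline

Section II introduces the model and expresses the thresholds through sub-solutions of SE. Section III treats exact diagonalization, Section IV compares the thresholds, and Section V concludes. The longer proofs are in the appendix.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. As in [1], $\langle v\rangle=vv^T$, and $D(X)$ is the diagonal part of $X$. A prior is identified with a random vector having that law. Convergence and distance of priors refer to the quadratic Wasserstein metric. The letter $C$ denotes constants that may change between lines.

## II. State Evolution and Recovery Thresholds

### A. Measurement Model

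The measurements are
$$y(b)=A(b)x(b)+w(b),\qquad b=1,\dots,B,$$
where $B\ge2$ and $A(b)$ is an $RN\times N$ matrix with i.i.d. $\mathcal N(0,1/(RN))$ entries. The matrices are equal in MMV and independent in DCS. The rows of $(x(1),\dots,x(B))$ are i.i.d. copies of a vector $x\in\mathbb R^B$ with finite second moments. The noise rows are i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. For a nonsingular $T$, *DCS in the basis $T$* is the DCS problem with prior $Tx$.

### B. State Evolution

For $\Sigma\succeq0$ and an independent $v\sim\mathcal N(0,\Sigma)$, define the MMSE matrix
$$M_x(\Sigma)=\mathbb E\,\big\langle x-\mathbb E[x\mid x+v]\big\rangle .$$
For a scalar $\xi$ and noise variance $s$ we write $\operatorname{mmse}_\xi(s)$. Let $\Pi$ be the identity map for MMV and $\Pi=D$ for DCS. The SE of BAMP, started from the prior mean, is [1], [7]
$$\Sigma^0=\Pi\Big(\Sigma_w+\tfrac1R\operatorname{Cov}x\Big),\qquad \Sigma^{t+1}=\Pi\Big(\Sigma_w+\tfrac1R M_x(\Sigma^t)\Big).\tag{1}$$

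Lemmas 1 and 2 are proved in Appendix A. They also hold for $B=1$.

**Lemma 1.** The MMSE matrix has the following properties.

(a) $M_x(\Sigma)\preceq\mathbb E\langle f(x+v)-x\rangle$ for every estimator $f$. In particular, $M_x(\Sigma)\preceq\Sigma$, $M_x(\Sigma)\preceq\operatorname{Cov}x$, and $q^TM_x(\Sigma)q\le\operatorname{mmse}_{q^Tx}(q^T\Sigma q)$ for every vector $q$.

(b) If $\Sigma\preceq\Sigma'$, then $M_x(\Sigma)\preceq M_x(\Sigma')$.

(c) $M_{Tx}(T\Sigma T^T)=TM_x(\Sigma)T^T$ for nonsingular $T$.

(d) If $x=a+Sh$, where $S\in\{0,1\}$ and $h$ is independent of $(a,S)$, then $M_x(\Sigma)\succeq\mathbb P(S=1)M_h(\Sigma)$.

(e) If $x_k\to x$ and $\Sigma_k\to\Sigma$, then $\limsup_k q^TM_{x_k}(\Sigma_k)q\le q^TM_x(\Sigma)q$ for all $q$. If also $\Sigma\succ0$, then $M_{x_k}(\Sigma_k)\to M_x(\Sigma)$.

### C. Thresholds and Barriers

We say that BAMP *succeeds* at rate $R$ if $\lim_{t\to\infty}\operatorname{tr}M_x(\Sigma^t)$ tends to zero as $\Sigma_w\to0$. A *barrier at rate $R>0$* is a nonzero matrix $\Sigma=\Pi(\Sigma)\succeq0$ with
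$$\Pi(M_x(\Sigma))\succeq R\,\Sigma .$$
It is *strict* if $\Sigma\succ0$ and $\Pi(M_x(\Sigma))\succ R\Sigma$.

**Lemma 2.** The following hold for both MMV and DCS at a fixed rate $R$.

(a) If $x_k\to x$ and $\Sigma_k$ is a barrier for $x_k$, then $(\Sigma_k)$ is bounded and each nonzero limit point is a barrier for $x$.

(b) A strict barrier for $x$ is a strict barrier for all priors sufficiently close to $x$.

(c) BAMP succeeds if and only if there is no barrier. A barrier $\Sigma$ forces a total MSE of at least $R\operatorname{tr}\Sigma$ at every iteration, for every noise covariance and every choice of row-wise denoisers.

A barrier at one rate is a barrier at all smaller rates. We define $R_{\rm MMV}(x)$ and $R_{\rm DCS}(x)$ as the suprema of the rates that admit a barrier, with $\sup\emptyset=0$. BAMP succeeds above the respective threshold and fails below it.

By Lemma 1, both thresholds lie in $[0,1]$. Moreover, $R_{\rm MMV}(Tx)=R_{\rm MMV}(x)$, and $R_{\rm DCS}(Tx)$ does not change when the rows of $T$ are rescaled. For a scalar prior both thresholds equal
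$$\rho(\xi)=\sup_{s>0}\operatorname{mmse}_\xi(s)/s .$$

We will often use priors $x=\xi c$, where $\xi$ is scalar and $c$ is a fixed vector with no zero entry. For diagonal $\Sigma\succ0$, passing to a sufficient statistic gives
$$M_{\xi c}(\Sigma)=\operatorname{mmse}_\xi(s)\,cc^T,\qquad \frac1s=\sum_b\frac{c_b^2}{\Sigma_{bb}}.\tag{2}$$
The ratios $M_{\xi c}(\Sigma)_{bb}/\Sigma_{bb}$ sum to $\operatorname{mmse}_\xi(s)/s$, and they are all equal for $\Sigma=Bs\operatorname{diag}(c_b^2)$. A zero diagonal entry of $\Sigma$ reveals $\xi$. Hence
$$R_{\rm DCS}(\xi c)=\rho(\xi)/B.\tag{3}$$

## III. Joint Diagonalization for General Priors

A prior is *elliptical* if the law of $(\operatorname{Cov}x)^{-1/2}(x-\mathbb Ex)$ is invariant under orthogonal maps. BG priors with nonsingular covariance are elliptical. We say that $T$ diagonalizes $\Sigma$ if $T\Sigma T^T$ is diagonal. The next result is proved in Appendix B.

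**Theorem 1.** Fix $R>0$. Suppose that $\operatorname{Cov}x\succ0$ and $\mathbb Ee^{\alpha|x|}<\infty$ for some $\alpha>0$. For the MMV recursion (1), the following are equivalent.

1. For every $\Sigma_w\succ0$, some nonsingular $T$ diagonalizes $\Sigma_w$ and all $\Sigma^t$.
2. For every $\Sigma_w\succ0$, some nonsingular $T$ diagonalizes $\Sigma_w$, $\Sigma^0$, and $\Sigma^1$.
3. The prior is elliptical.

Condition 1 says that the MMV and DCS recursions coincide in the basis $T$. For a non-elliptical prior covered by the theorem, there is thus a noise covariance for which this fails within one iteration.

Individual fixed points can still be matched for any prior. If $\Sigma$ is an MMV fixed point and $T$ diagonalizes both $\Sigma$ and $\Sigma_w$, then $T\Sigma T^T$ is a DCS fixed point for $Tx$. One might therefore hope that the thresholds remain comparable in a good basis. We show next that they do not.

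## IV. Common versus Independent Matrices

### A. The Threshold Region

Put $d_+(m)=1-(1-m)/B$ and
$$\mathcal P_B=\{(m,d):0\le m\le1,\ m/B\le d\le d_+(m)\}.$$
This is the parallelogram with vertices $(0,0)$, $(1,1/B)$, $(1,1)$, and $(0,1-1/B)$.

**Theorem 2.** Every prior satisfies $(R_{\rm MMV}(x),R_{\rm DCS}(x))\in\mathcal P_B$. The pairs attained by finitely supported priors are dense in $\mathcal P_B$.

*Proof of the inclusion.* For $X\succeq0$, the Cauchy–Schwarz inequality gives $q^TXq\le(\sum_b|q_b|\sqrt{X_{bb}})^2\le B\,q^TD(X)q$. This is the pinching inequality $X\preceq B\,D(X)$.

Let $\Sigma$ be an MMV barrier at rate $R$, and put $\Sigma'=B\,D(\Sigma)\succeq\Sigma$. Then
$$D(M_x(\Sigma'))\succeq D(M_x(\Sigma))\succeq (R/B)\Sigma' ,$$
so $R_{\rm DCS}\ge R_{\rm MMV}/B$.

Now let $\Sigma$ be a DCS barrier at rate $R$. Pinching the matrix $\Sigma-M_x(\Sigma)\succeq0$ gives
$$\Sigma-M_x(\Sigma)\preceq B\,D(\Sigma-M_x(\Sigma))\preceq B(1-R)\Sigma .$$
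Thus $M_x(\Sigma)\succeq(1-B(1-R))\Sigma$. It follows that $R_{\rm MMV}\ge1-B(1-R)$, that is, $R\le d_+(R_{\rm MMV})$. ∎

Density is proved in Appendix D.

### B. A Two-Channel Example

The lower edge of $\mathcal P_B$ reflects (3): a common matrix wastes measurements on identical channels. The upper edge has a different cause. Let $J$ be uniform on $\{1,\dots,Q\}$ and
$$x=\tfrac1Q\big(J+2^{-J},\,-J+2^{-J}\big)^T.$$
The sum of the two channels is a weak, geometrically spaced *label* that identifies $J$. A common matrix preserves this cancellation, and Lemmas 3 and 4 in Appendix C give $R_{\rm MMV}\le C(\log Q)/Q$.

With independent matrices, the label is hidden by the estimation error of the strong component. As $Q\to\infty$, the prior tends to $U\cdot(1,-1)^T$ with $U$ uniform on $[0,1]$. Since $U$ has a density, $\operatorname{mmse}_U(s)/s\to1$ as $s\to0$ [15]. By (2) and Lemma 2(b), for each $R<1/2$ one fixed matrix is a DCS barrier for all large $Q$. The DCS error therefore stays above a constant fraction of the signal power, while the MMV threshold tends to zero.

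### C. Optimizing the Basis

In this example DCS could be repaired by taking the sum and the difference as channels. Placing differently oriented copies of such a construction at widely separated scales rules out every linear repair.

**Theorem 3.** Let $\epsilon\in(0,1]$, $m\in[0,1]$, and $\delta>0$. There is a bounded prior with $\mathbb P(x\ne0)=\epsilon$ such that
$$R_{\rm MMV}(x)\le\epsilon m+\delta,\qquad R_{\rm DCS}(Tx)\ge\epsilon\,d_+(m)-\delta\quad\text{for every nonsingular }T.$$
If $T$ is restricted to a given compact set of nonsingular matrices, the prior can be taken to have finite support.

The proof is in Appendix E. For $\epsilon=1$, the theorem shows that the upper edge of $\mathcal P_B$ remains sharp after minimizing over bases. For $m=0$, it gives an unbounded ratio of thresholds at every sparsity level.

With white noise, the decorrelating transform of [1] is an orthogonal matrix with rescaled rows. A finitely supported prior thus defeats all transforms of that form. To approach $1-1/B$ in *all* bases for $B\ge3$, infinite support is necessary: Appendix E shows that $\inf_TR_{\rm DCS}(Tx)\le1/B$ for every finitely supported prior.

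### D. Gaussian Mixture Priors

The separation also occurs when the nonzero rows have a smooth density. Call $x$ an *$\epsilon$-sparse Gaussian mixture* if it is zero with probability $1-\epsilon$ and otherwise follows a finite mixture of nonsingular Gaussians. Such mixtures are a standard extension of the BG model [20]. Both of their thresholds are at least $\epsilon$, by Lemma 1(d) with a Gaussian $h$.

**Theorem 4.** Let $\epsilon\in(0,1)$ and $\delta>0$. Put $k=B(B-1)+1$, and let $\xi_p$ be Bernoulli with parameter $p=1-(1-\epsilon)^{1/k}$. There is an $\epsilon$-sparse Gaussian mixture with
$$R_{\rm MMV}(x)\le\epsilon+\delta,\qquad R_{\rm DCS}(Tx)\ge\rho(\xi_p)/B-\delta\quad\text{for every nonsingular }T.$$
For fixed $B$ and $\epsilon\to0$,
$$\frac{\rho(\xi_p)}{B}\ge\frac{2-o(1)}{kB}\,\epsilon\log\frac1\epsilon .$$

The proof is in Appendix F. The order $\epsilon\log(1/\epsilon)$ is the largest possible. Indeed, for any scalar that is nonzero with probability at most $\epsilon$, soft thresholding in noise of variance $s$ has risk at most $(2+o(1))\epsilon\log(1/\epsilon)\,s$, uniformly in the prior and in $s$ [21]. By Lemma 1(a), every prior with $\mathbb P(x\neq0)\le\epsilon$ therefore has $R_{\rm DCS}\le(2+o(1))\epsilon\log(1/\epsilon)$.

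## V. Conclusions

Under a nondegeneracy and a moment condition, the reduction of MMV to DCS by joint diagonalization holds exactly for elliptical priors. For general priors, the only universal constraint on the two BAMP thresholds is, up to closure, the parallelogram $\mathcal P_B$. Its upper edge is unaffected by the choice of basis.

The off-diagonal entries of the MMV state allow BAMP to exploit different low-noise directions at different stages of recovery, and a fixed basis cannot reproduce this. The priors of Theorems 3 and 4 have a large dynamic range, so the resulting DCS error floors, although positive, can be very small. We leave open the trade-off between the threshold gap and the size of that floor.

## Appendix

### A. MMSE Matrix and Barriers

*Proof of Lemma 1.* Part (a) is the orthogonality principle. The special cases use the identity estimator, a constant estimator, and an estimator based on $q^T(x+v)$. For (b), add independent noise of covariance $\Sigma'-\Sigma$ to the observation. Part (c) holds because $T$ is invertible. For (d), reveal $(a,S)$ to the estimator.

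For (e), couple the priors so that $x_k\to x$ in $L^2$. Put $v_k=\Sigma_k^{1/2}z$ and $v=\Sigma^{1/2}z$ with an independent standard Gaussian $z$. For bounded Lipschitz $f$,
$$\mathbb E(f(x_k+v_k)-q^Tx_k)^2\to\mathbb E(f(x+v)-q^Tx)^2 .$$
Such functions are dense in $L^2$ of the law of $x+v$, which proves the first claim.

If $\Sigma\succ0$, let $\varphi_\Sigma$ be the noise density and $p_j(y)=\mathbb E[(q^Tx)^j\varphi_\Sigma(y-x)]$. Then
$$q^TM_x(\Sigma)q=\int(p_2-p_1^2/p_0)\,dy .$$
The corresponding integrands for $(x_k,\Sigma_k)$ are nonnegative and converge pointwise. Fatou's lemma gives the matching lower limit. ∎

*Proof of Lemma 2.* Every barrier satisfies $\Sigma\preceq\Pi(\operatorname{Cov}x)/R$. Parts (a) and (b) now follow from Lemma 1(e).

If $\Sigma$ is a barrier, the same bound gives $\Sigma^0\succeq\Sigma$. By Lemma 1(b) and induction, $\Sigma^t\succeq\Sigma$ and $\operatorname{tr}M_x(\Sigma^t)\ge R\operatorname{tr}\Sigma$ for all $t$. Another denoiser replaces $M_x(\Sigma^t)$ in (1) by a larger matrix, by Lemma 1(a), so the induction still applies.

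Conversely, suppose there is no barrier. Since $\Sigma^1\preceq\Sigma^0$, the sequence $\Sigma^t$ decreases to a limit $\Sigma^\infty\succeq\Pi(\Sigma_w)$, which is a fixed point by continuity. As $\Sigma_w\to0$, these fixed points stay bounded. By Lemma 1(e), any nonzero limit point would be a barrier. Hence $M_x(\Sigma^\infty)\preceq\Sigma^\infty\to0$. ∎

### B. Diagonality and Elliptical Priors

We prove Theorem 1. By Lemma 1(c), we may assume $\mathbb Ex=0$ and $\operatorname{Cov}x=I$. Clearly 1 implies 2.

That 3 implies 1 follows from the sign symmetry used for the BG prior in [1]. Rotate so that $\Sigma_w$ is diagonal; this does not change the prior. For diagonal $\Sigma$ and any diagonal sign matrix $F$, Lemma 1(c) gives $M_x(\Sigma)=FM_x(\Sigma)F$. So $M_x(\Sigma)$ is diagonal, and hence so are all $\Sigma^t$.

Now assume 2. The matrix $T$ diagonalizes $R(\Sigma^0-\Sigma_w)=I$, so it is orthogonal after its rows are rescaled. Therefore $\Sigma^0$ commutes with $M_x(\Sigma^0)=R(\Sigma^1-\Sigma_w)$. As $\Sigma_w$ varies, $\Gamma=(\Sigma^0)^{-1}$ ranges over all matrices with $0\prec\Gamma\prec RI$.

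Let $\mathcal I(\Gamma)$ be the mutual information between $x$ and $\Gamma^{1/2}x+z$, with $z$ standard Gaussian. Its gradient at $\Gamma\succ0$ is $\frac12M_x(\Gamma^{-1})$ [16], [17]. For skew-symmetric $K$, put $\Gamma_\theta=e^{\theta K}\Gamma e^{-\theta K}$ and $M_\theta=M_x(\Gamma_\theta^{-1})$. Then
$$\frac{d}{d\theta}\mathcal I(\Gamma_\theta)=\tfrac12\operatorname{tr}\big(K(\Gamma_\theta M_\theta-M_\theta\Gamma_\theta)\big)=0 .$$
Thus $\mathcal I$ is rotation invariant on $0\prec\Gamma\prec RI$.

Let $q$ be a unit vector. An observation with precision $\gamma qq^T+\lambda I$ is equivalent to two conditionally independent observations with precisions $\gamma qq^T$ and $\lambda I$. Hence
$$0\le\mathcal I(\gamma qq^T+\lambda I)-\mathcal I(\gamma qq^T)\le\mathcal I(\lambda I)\le B\lambda/2 .$$
Letting $\lambda\to0$ shows that $\mathcal I(\gamma qq^T)$ does not depend on $q$ for $0<\gamma<R$. Neither does its derivative in $\gamma$, which is $\frac12\operatorname{mmse}_{q^Tx}(1/\gamma)$.

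We now use Ledoux's formula ([18]; see [19, Eq. (7)]). If $\xi$ has all moments and cumulants $\kappa_n$, then for $n\ge2$
$$\frac{d^{n-1}}{d\gamma^{n-1}}\operatorname{mmse}_\xi(1/\gamma)\Big|_{\gamma=0^+}=-\kappa_n^2-P_n(\kappa_2,\dots,\kappa_{n-1}),$$
where $P_n$ is a universal polynomial.

Let $\kappa_n(q)$ be the cumulants of $q^Tx$, so that $\kappa_1=0$ and $\kappa_2=1$. If all cumulants of order below $n$ are constant on the unit sphere, the formula shows that $\kappa_n(q)^2$ is constant. Since $\kappa_n$ is continuous and the sphere is connected for $B\ge2$, $\kappa_n$ is itself constant.

By induction and the exponential moment, all $q^Tx$ have the same law. The characteristic function of $x$ is therefore radial, which is 3. ∎

### C. Finitely Supported Priors

The lemmas in this subsection also hold for $B=1$.

**Lemma 3 (labels).** Let $\ell$ take values in $\{0\}\cup\{2^{-i}:i\ge1\}$, and let each nonzero value have probability at most $1/Q$, where $Q\ge2$. Then $\rho(\ell)\le C(\log Q)/Q$ with an absolute constant $C$.

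*Proof.* Let $y=\ell+\sigma z$ with $z\sim\mathcal N(0,1)$, and put $\tau=2\sqrt{\log Q}$. Let $f(y)$ be a point nearest to $y$ in
$$\mathcal A=\{0\}\cup\{2^{-i}:i\ge1,\ 2^{-i}>4\tau\sigma\}.$$
Distinct points of $\mathcal A$ are more than $4\tau\sigma$ apart.

If $\ell\in\mathcal A$, the error is zero when $|z|\le\tau$, and it is always at most $2\sigma|z|$.

Otherwise $0<\ell\le4\tau\sigma$. We have $0\le f(y)\le2|y|$, and $f(y)=0$ when $|y|\le2\tau\sigma$. If $|z|\le\tau$, then either $f(y)=0$, or $\ell>\tau\sigma$ and $|y|\le2\ell$. In both cases the error is at most $4\ell$. If $|z|>\tau$, the error is at most $2\ell+2\sigma|z|\le10\sigma|z|$.

Consequently,
$$\operatorname{mmse}_\ell(\sigma^2)\le16\,\mathbb E[\ell^2;\ell\le4\tau\sigma]+100\,\sigma^2\,\mathbb E[z^2;|z|>\tau].$$
Summing a geometric series bounds the first expectation by $\frac43(4\tau\sigma)^2/Q$. The second is at most $e^{-\tau^2/4}\,\mathbb E[z^2e^{z^2/4}]=2^{3/2}/Q$. ∎

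**Lemma 4 (one direction suffices).** If $x$ has finite support and $x\mapsto q^Tx$ is injective on it, then $R_{\rm MMV}(x)\le\rho(q^Tx)$.

*Proof.* Suppose $\Sigma$ is an MMV barrier at a rate $R>\rho(q^Tx)$, and put $s=q^T\Sigma q$. Lemma 1(a) gives $Rs\le\rho(q^Tx)s$, so $s=0$. Then $q^Tx$ is observed exactly and determines $x$. Hence $M_x(\Sigma)=0$ and $\Sigma=0$, a contradiction. ∎

**Lemma 5 (separated scales).** Let $a$ have finite support, and let $S\in\{0,1\}$ be a function of $a$ with $\mathbb P(S=1)=\epsilon>0$. Let $h$ be independent of $a$, with law in a compact set $\mathcal K$ of laws on a fixed finite set. Suppose that $a$ has no MMV barrier at rate $R$, and that no law in $\mathcal K$ has one at rate $R/\epsilon$. Then for all sufficiently small $\eta>0$, uniformly over $\mathcal K$, the prior $a+\eta Sh$ has no MMV barrier at rate $R$.

*Proof.* Let the atoms of $a$ be at least $\Delta$ apart, and suppose $\eta|h|<\Delta/4$ always. Given $y=a+\eta Sh+v$, let $\hat a$ be a nearest atom of $a$. Use the estimator
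$$\hat a+S(\hat a)f(y-\hat a),$$
where $f$ is the posterior mean for $\eta h$ in noise of covariance $\Sigma$. We take a version of $f$ with values in the convex hull of the support of $\eta h$.

On the event $\hat a=a$, the error is $S\,(f(\eta h+v)-\eta h)$. Off this event the error is bounded, and $|v|\ge\Delta/4$. By the fourth-moment Markov inequality, the latter has probability at most $C\|\Sigma\|^2$. Thus
$$M_{a+\eta Sh}(\Sigma)\preceq\epsilon M_{\eta h}(\Sigma)+C\|\Sigma\|^2I,\tag{4}$$
with $C$ independent of $\eta$ and of the law of $h$. The same argument with $h=0$ gives, for any finitely supported $a$,
$$M_a(\Sigma)\preceq C\|\Sigma\|^2I,\tag{5}$$
where $C$ depends only on $B$, $\Delta$, and the diameter of the support.

Suppose the lemma fails. Then there are $\eta_k\to0$, laws $h_k$ in $\mathcal K$, and barriers $\Sigma_k$ for $a+\eta_kSh_k$. Put $s_k=\|\Sigma_k\|$. Lemma 2(a) forces $s_k\to0$. Pass to a subsequence along which
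$$h_k\to h\in\mathcal K,\qquad \Sigma_k/s_k\to\tilde\Sigma,\qquad \lambda_k=\eta_k/\sqrt{s_k}\to\lambda\in[0,\infty].$$
Dividing (4) by $s_k$ gives
$$R\,\Sigma_k/s_k\preceq\epsilon M_{\lambda_kh_k}(\Sigma_k/s_k)+Cs_kI .$$
The MMSE matrix on the right is at most $C\lambda_k^2I$ by Lemma 1(a). It is also at most $C\lambda_k^{-2}I$, by (5) applied to $h_k$ and scaling. Since $\|\tilde\Sigma\|=1$, this excludes $\lambda=0$ and $\lambda=\infty$. By Lemma 1(e), $\tilde\Sigma$ is then a barrier for $\lambda h$ at rate $R/\epsilon$. Rescaling gives a barrier for $h$, a contradiction. ∎

**Lemma 6 (continuity in the weights).** Let $\mathcal X\subset\mathbb R^B$ be a finite set on which every coordinate is injective. Then $R_{\rm DCS}$ is a continuous function of the law on $\mathcal X$.

*Proof.* A diagonal $\Sigma$ with a zero diagonal entry reveals $x$ and is not a barrier. Hence $R_{\rm DCS}$ is the supremum over diagonal $\Sigma\succ0$ of
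$$\phi(\Sigma)=\min_b M_x(\Sigma)_{bb}/\Sigma_{bb}.$$
By Lemma 1(a) and the scalar case of (5), $M_x(\Sigma)_{bb}\le C\min(1,\Sigma_{bb}^2)$ uniformly in the law. So $\phi\le C/L$ unless all $\Sigma_{bb}$ lie in $[1/L,L]$. The maximum of $\phi$ over that box is continuous in the law by Lemma 1(e). As $L\to\infty$, these maxima converge uniformly to $R_{\rm DCS}$. ∎

### D. Sharpness of the Threshold Region

**Lemma 7.** Let $0\le m<1$ and $0<\delta<1/B$. There is a continuous family of priors $x_\theta$, $0\le\theta\le1$, on one finite set with injective coordinates, such that

1. $m\le R_{\rm MMV}(x_\theta)\le m+\delta$ for all $\theta$;
2. $R_{\rm DCS}(x_0)\le(m+\delta)/B$;
3. $x_1$ has a strict DCS barrier at rate $d_+(m)-\delta$.

*Proof.* We first find a finitely supported scalar $V$ with $\rho(V)=m$. A Gaussian has $\rho=1$, so by Lemma 1(e) some finitely supported law has $\rho>m$. Move its weights linearly to a point mass, for which $\rho=0$, and apply Lemma 6 with $B=1$.

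Put $u=(1,\dots,1)^T/\sqrt B$ and $P=I-uu^T$. Choose $s>0$ with $\operatorname{mmse}_V(s)>(m-\delta)s$, and then $\lambda$ with $\lambda^2/(\lambda^2+s)>1-\delta$. For an independent standard Gaussian vector $g$,
$$M_{Vu+\lambda Pg}(sI)=\operatorname{mmse}_V(s)\,uu^T+\frac{\lambda^2s}{\lambda^2+s}P .$$
Each diagonal entry exceeds
$$s\Big[\frac{m-\delta}{B}+(1-\delta)\Big(1-\frac1B\Big)\Big]=s\,(d_+(m)-\delta).$$
So $sI$ is a strict DCS barrier at rate $d_+(m)-\delta$.

Empirical laws of $\lambda Pg$ converge to its law. By Lemma 2(b), we can therefore choose $Q$ and $c_1,\dots,c_Q\in u^\perp$ so that $sI$ is a strict barrier for $Vu+c_J$, where $J$ is uniform on $\{1,\dots,Q\}$ and independent of $V$. We take $Q$ so large that the bound in Lemma 3 is below $\delta$.

Let $\beta$ be an independent Bernoulli variable with parameter $\theta$, and define
$$\ell=2^{-2J+\beta},\qquad x_\theta=(V+\eta\ell)\,u+\beta c_J .$$
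The label $\ell$ determines $(J,\beta)$, and $\rho(\ell)<\delta$ for all $\theta$. Choose a small $\eta>0$ with the following three properties.

- $\rho(V+\eta\ell)\le m+\delta$ for all $\theta$. This holds for small $\eta$ by the scalar case of Lemma 5 with $S=1$.
- The matrix $sI$ remains a strict barrier for $x_1$. This holds for small $\eta$ by Lemma 2(b), and it gives claim 3.
- Each coordinate of $x_\theta$, and also $u^Tx_\theta$, is an injective function of $(V,J,\beta)$. This excludes only finitely many $\eta$. Indeed, the values at two triples with different labels differ by a nonconstant affine function of $\eta$, and the values at two distinct triples with equal labels differ by a nonzero constant.

Lemma 4 with $q=u$ gives $R_{\rm MMV}(x_\theta)\le m+\delta$. By Lemma 1(d), for every $s'>0$,
$$M_{x_\theta}(s'uu^T)\succeq M_{Vu}(s'uu^T)=\operatorname{mmse}_V(s')\,uu^T,$$
so $R_{\rm MMV}(x_\theta)\ge m$. Finally, $x_0=(V+\eta\ell)u$, and claim 2 follows from (3). ∎

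*Proof of density in Theorem 2.* It suffices to approximate points $(m,d)\in\mathcal P_B$ with $m<1$. By Lemma 6, $R_{\rm DCS}(x_\theta)$ is continuous in $\theta$. It is at most $(m+\delta)/B$ at $\theta=0$ and at least $d_+(m)-\delta$ at $\theta=1$. Hence it comes within $\delta$ of $d$, while $R_{\rm MMV}(x_\theta)$ stays within $\delta$ of $m$. ∎

### E. Separation in Every Basis

*Proof of Theorem 3.* Since $\delta$ is arbitrary, we may assume $m<1$ and $\delta<1/B$, and prove the statement with $2\delta$ in place of $\delta$. Put $R=\epsilon m+2\delta$.

Let $h$ be the prior $x_1$ of Lemma 7, and let $\Sigma_*$ be its strict DCS barrier. No invertible linear image of $h$ has an MMV barrier at rate $R/\epsilon$. By Lemma 2(b), there is an open neighborhood $\mathcal U$ of $I$ such that $\Sigma_*$ is a DCS barrier for $Uh$ at rate $d_+(m)-\delta$ for all $U\in\mathcal U$.

Let $T_1,T_2,\dots$ be a dense sequence of nonsingular matrices. Take independent variables $S,\ell,h_1,h_2,\dots$, where $S$ is Bernoulli with parameter $\epsilon$, $\ell$ is uniform on $\{2^{-1},\dots,2^{-Q}\}$, and the $h_j$ are copies of $h$. With $e_1$ the first unit vector, define
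$$a_0=S\ell e_1,\qquad a_j=a_{j-1}+\eta_jS\,T_j^{-1}h_j .$$
By Lemmas 3 and 4, we can fix $Q$ so that $a_0$ has no MMV barrier at rate $R$.

Put $r_0=2^{-Q-1}$. For $j\ge1$, choose first $\eta_j>0$ and then $r_j>0$ such that

(i) $a_j$ has no MMV barrier at rate $R$, and $|a_j-a_{j-1}|\le2^{-j}\min(r_0,\dots,r_{j-1})$ always;

(ii) no prior within distance $r_j$ of $a_j$ has an MMV barrier at rate $R$ with norm at least $1/j$.

The size bounds from earlier steps ensure that $S=\mathbf 1\{a_{j-1}\ne0\}$. Hence (i) can be met by Lemma 5, and then (ii) can be met by Lemma 2(a).

The $a_j$ converge uniformly to a bounded vector $x$, which is nonzero exactly when $S=1$. Moreover, $|x-a_j|\le r_j$ for every $j$. By (ii), $x$ has no MMV barrier at rate $R$, so $R_{\rm MMV}(x)\le R$.

Given $T$, choose $j$ with $U=TT_j^{-1}\in\mathcal U$. Then $Tx=a'+S\eta_jUh_j$, where $h_j$ is independent of $(a',S)$. Lemma 1(c) and (d) give
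$$D\big(M_{Tx}(\eta_j^2\Sigma_*)\big)\succeq\epsilon\,\eta_j^2D\big(M_{Uh}(\Sigma_*)\big)\succeq\epsilon\,(d_+(m)-\delta)\,\eta_j^2\Sigma_* .$$
This is the required DCS barrier.

A compact set of nonsingular matrices is covered by finitely many of the open sets $\mathcal UT_j$. In that case the same argument applies to the finitely supported prior $a_n$ for a sufficiently large $n$. ∎

*Necessity of infinite support.* Let $x$ have finite support, and choose $q$ so that $q^Tx$ is injective on it. Take nonsingular matrices $T_k$ all of whose rows tend to $q^T$. For large $k$, each coordinate of $T_kx$ is injective, with gaps bounded away from zero.

A DCS barrier $\Sigma$ for $T_kx$ at a rate $R>1/B$ then has no zero diagonal entry. By Lemma 1(a) and (5), it satisfies $\Sigma_{bb}\ge R/C$, uniformly in $k$. If such barriers existed for infinitely many $k$, Lemma 2(a) would give one for $(q^Tx)(1,\dots,1)^T$. This contradicts (3), so $\inf_TR_{\rm DCS}(Tx)\le1/B$. ∎

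### F. Separation for Gaussian Mixtures

We prove Theorem 4. Put $R=\epsilon+\delta$ and $r=\rho(\xi_p)/B-\delta$. After decreasing $\delta$, we may assume $r>0$. Choose $s$ with $\operatorname{mmse}_{\xi_p}(s)>Brs$.

*Directions.* Choose $n_1,\dots,n_k\in\mathbb R^B$ so that any $B$ of them are linearly independent. Let $\mathcal T$ be the compact set of all $B\times B$ matrices with unit rows, including singular ones. Since row scaling does not affect the threshold, it suffices to treat $T\in\mathcal T$.

Each row of $T$ is orthogonal to at most $B-1$ of the $n_j$. As $k>B(B-1)$, some $Tn_j$ has no zero entry. By compactness, there is a $\mu>0$ such that the compact sets
$$\mathcal T_j=\{T\in\mathcal T:\min_b|(Tn_j)_b|\ge\mu\}$$
cover $\mathcal T$. By (2), for $T\in\mathcal T_j$ the matrix $\Sigma_{T,j}=Bs\operatorname{diag}((Tn_j)_b^2)$ is a strict DCS barrier for $\xi_pTn_j$ at rate $r$.

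*Labels.* Let $q_j$ be a unit vector orthogonal to $n_j$, and define
$$h_j=S_j\,(n_j+\zeta\ell_jq_j).$$
Here the $S_j$ are Bernoulli with parameter $p$, the $\ell_j$ are uniform on $\{2^{-1},\dots,2^{-Q}\}$, and all are independent. For $\zeta>0$, the projection $q_j^Th_j=\zeta S_j\ell_j$ determines $h_j$. By Lemmas 3 and 4, we can fix $Q$ so that no $h_j$ has an MMV barrier at rate $R$.

The matrix $M_{Th_j}(\Sigma_{T,j})$ is jointly continuous in $(T,\zeta)\in\mathcal T_j\times[0,1]$ by Lemma 1(e). By compactness, we can fix $\zeta>0$ so that $\Sigma_{T,j}$ is a strict DCS barrier for $Th_j$ at rate $r$, for all $j$ and all $T\in\mathcal T_j$.

*Scales.* Apply Lemma 5 repeatedly, with $S=1$, to obtain $a=\sum_j\eta_jh_j$ with all $\eta_j>0$ and no MMV barrier at rate $R$. Choose each new term smaller in norm than every nonzero atom of the preceding sum. Then $a\ne0$ exactly when some $S_j=1$, which has probability $\epsilon$. By Lemma 1(d), $\eta_j^2\Sigma_{T,j}$ is a strict DCS barrier for $Ta$ whenever $T\in\mathcal T_j$.

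*Smoothing.* Put $S=\mathbf 1\{a\ne0\}$ and $x=a+\eta Sg$, with an independent standard Gaussian vector $g$. This is an $\epsilon$-sparse Gaussian mixture. By continuity and compactness again, all the above DCS barriers persist for small $\eta$. Hence $R_{\rm DCS}(Tx)\ge r$ for every nonsingular $T$.

It remains to exclude MMV barriers. Let $\Delta$ be the smallest norm of a nonzero atom of $a$. On the ball of radius $\Delta/2$, the density of $x$ given $S=1$ is at most $(2\pi\eta^2)^{-B/2}e^{-\Delta^2/(8\eta^2)}$, which is bounded uniformly in $\eta$.

Suppose $\tau=\|\Sigma\|^{1/3}$ satisfies $0<\tau\le\min(1,\Delta/4)$. Estimate $x$ from $y=x+v$ by $y\,\mathbf 1\{|y|>\tau\}$. There are three cases.

- If $S=0$, the error is $v\,\mathbf 1\{|v|>\tau\}$.
- If $S=1$ and $|y|>\tau$, the error is $v$.
- If $S=1$ and $|y|\le\tau$, the error is $-x$. In this case either $|x|\le2\tau$, or $|v|>\tau$ and $|x|\le2|v|$.

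Using the density bound, the inequality $\mathbb E[|v|^2;|v|>\tau]\le C\|\Sigma\|^3/\tau^4$, and $B\ge2$, we obtain
$$M_x(\Sigma)\preceq\epsilon\Sigma+C\Big(\tau^{B+2}+\frac{\|\Sigma\|^3}{\tau^4}\Big)I\preceq\epsilon\Sigma+C\|\Sigma\|^{4/3}I ,$$
with $C$ independent of $\eta$. Testing with a top eigenvector of $\Sigma$ shows that any MMV barrier at rate $\epsilon+\delta$ has norm bounded below independently of $\eta$. If such barriers existed for arbitrarily small $\eta$, Lemma 2(a) would give one for $a$. Thus $R_{\rm MMV}(x)\le\epsilon+\delta$ for small $\eta$.

*Asymptotics.* Observe $\xi_p$ in noise of variance $1/\gamma$, where $\gamma=2\alpha\log(1/p)$ and $0<\alpha<1$. Let $\pi$ be the posterior probability that $\xi_p=1$. Then
$$\operatorname{mmse}_{\xi_p}(1/\gamma)=p\,\mathbb E[1-\pi\mid\xi_p=1].$$
Given $\xi_p=1$, the posterior log-odds equal $\gamma/2+\sqrt\gamma z-\log\frac{1-p}{p}$ with $z\sim\mathcal N(0,1)$. They tend to $-\infty$ in probability as $p\to0$. Hence $\rho(\xi_p)\ge(2\alpha-o(1))\,p\log(1/p)$. Since $\alpha<1$ is arbitrary and $p\sim\epsilon/k$, the last claim follows. ∎
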